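\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Uniform Approximation by Combinations of Ridge Functions is Governed by the Cotype of the Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the $L^\infty$ error with which sums of $m$ ridge functions approximate Barron's spectral classes on an arbitrary symmetric convex body $D\subset\R^d$, for all $m\le \exp(c\sqrt d)$. It is $\kappa_m(D)/\sqrt m$, where $\kappa_m(D)$ is the Gaussian cotype 2 constant of $D$ computed on $m$ vectors. The answer is the same for every order $s\ge1$ of spectral smoothness and for mixtures of ReLU or squared ReLU units, and independent sampling attains it. The lower bound permits unrestricted weights and a different activation function in each unit. In particular, the factor $\sqrt d$ in the uniform bounds on the cube, present since Barron's work of 1992, cannot be avoided by any network with one hidden layer. With an $\ell^1$ control on the outer parameters and $m\ge d$ polynomial in $d$, we remove all logarithms and obtain the exact order $\sqrt{d/m}$. We also find, up to logarithms, the optimal joint dependence on $m$ and the inner $\ell^0$ sparsity.
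\end{abstract}

\section{Introduction}

The most general approximant with one hidden layer of $m$ units is a sum of ridge functions,
\begin{equation}\label{eq:ridge}
F(x)=\sum_{k=1}^m\phi_k(a_k\cdot x),
\end{equation}
where $a_k\in\R^d$ and the $\phi_k$ are locally bounded Borel functions on the line. We write $\calR_m$ for the set of such sums. It contains every network $\sum_k b_k\phi(a_k\cdot x-t_k)$ with step, sigmoid, cosine, ReLU or squared ReLU activation, however large its parameters.

Let $D\subset\R^d$ be a convex body symmetric about the origin. Let $\|\cdot\|$ be the norm with unit ball $D$, and let $\|\omega\|_*=\sup_{x\in D}\omega\cdot x$. Following Barron \cite{Barron1993}, we measure frequencies in this dual norm. The spectral class $\Gamma_s$ consists of the real functions on $D$ of the form
\[
f(x)=\int e^{i\omega\cdot x}d\mu(\omega),\qquad \int(1+\|\omega\|_*)^s\,d|\mu|(\omega)\le1.
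\]
Its appeal is that $m$ units achieve $L^2$ error of order $m^{-1/2}$, whatever the dimension and the domain. The known uniform bounds on the cube $[-1,1]^d$ are worse. Step functions approximate $\Gamma_1$ with error of order $\sqrt{d/m}$ \cite{Barron1992,Yukich1995}. Klusowski and Barron \cite{KB} obtained $\sqrt{d+\log m}\ m^{-1/2-1/d}$ on $\Gamma_2$ with ReLU units and $\sqrt d\ m^{-1/2-1/d}$ on $\Gamma_3$ with squared ReLU units, keeping both layers bounded in $\ell^1$; see also \cite{EMWW}. Unless $m$ is exponential in $d$, all these bounds have order $\sqrt{d/m}$. This raises three questions.
\begin{itemize}
\item Does uniform accuracy really cost $d$ times as many units as mean square accuracy?
\item Could this cost be avoided by dropping the $\ell^1$ and $\ell^0$ controls of \cite{KB}, or by fitting the activation functions to the target?
\item Which property of the domain is responsible for it?
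\end{itemize}

Existing lower bounds do not decide these questions. The counting argument in \cite[Theorem 4]{KB} applies to convex combinations of $\ell^1$-bounded units and gives $(Amd^{2s+1}\log(md))^{-1/2-s/d}$, which decreases with $d$. Siegel and Xu \cite{SX} and Siegel \cite{Siegel} identified the best exponent of $m$ for mixtures of powers of the ReLU, with constants that depend on $d$. Lower bounds for arbitrary ridge sums are known for Sobolev classes in fixed dimension \cite{Maiorov} and for the targets used in depth separation \cite{ES,Product}, which have very large spectral norms. The order $d/\epsilon^2$ also arises in the approximation of zonoids; see Reis and Rothvoss \cite{RR} for the upper bound and Li \cite{Li} for nearly optimal lower bounds. There the approximants are positive combinations of the functions $|a\cdot x|$, and the error is relative on all of $\R^d$.

Our answer is stated in terms of the \emph{cotype 2 constant} $\kappa_m(D)$. This is the least $\kappa$ such that
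\[
\sum_{j=1}^m\|x_j\|^2\le\kappa^2\,\E\Big\|\sum_{j=1}^m\gamma_jx_j\Big\|^2\qquad\text{for all }x_1,\dots,x_m\in\R^d,
\]
where the $\gamma_j$ are independent standard normal variables. Always $\kappa_m(D)\ge1$. Section~\ref{sec:body} shows that, for every $D$, every $s\ge1$ and $m\le\exp(c\sqrt d)$, the worst case uniform distance from $\Gamma_s$ to $\calR_m$ is $\kappa_m(D)/\sqrt m$ up to powers of $\log(2md)$. Thus independent sampling is nearly optimal on every such domain, among all methods that produce one hidden layer.

The upper bound combines standard tools, and the lower bound is the main contribution. Its difficulty is that the terms of \eqref{eq:ridge} may be huge and cancel on $D$, so they can be neither counted nor estimated one at a time. We split the input as $(y,z)$, with $z$ of low dimension, and take a target that is linear in $y$ with coefficients oscillating in $z$. We then compare values at points $(\pm y(z),z)$, where $y(z)$ oscillates in step with those coefficients. At such points a smoothed ridge sum is nearly a polynomial of low degree in $y$. Its coefficients respond to only about $m$ frequencies of $z$, and $y(z)$ can be chosen to avoid them.

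Several ingredients have antecedents. That a ridge sum occupies a small part of frequency space is the idea behind \cite{ES}. That polynomial projections on a ball preserve ridge functions goes back to \cite{LS,Petrushev}, and facts of this kind drive the lower bounds of \cite{Maiorov,Daniely}. Score functions are used to access the derivative tensors of a network in \cite{JSA}. Choosing one block of variables as a function of another is the device behind Littlewood's mixed norm inequality \cite{Littlewood}.

Section~\ref{sec:l1} returns to the cube and gives a lower bound without logarithms under an outer $\ell^1$ control. Section~\ref{sec:l0} adds the inner $\ell^0$ control.

Throughout, $c$ and $C$ are positive universal constants unless a dependence is indicated. We write $a(i)$ for a coordinate of $a$, $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|g\|_\infty$ for the supremum of $|g|$ on $D$. For a class $\mathcal G$, put
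\[
E_m(\mathcal G)=\sup_{f\in\mathcal G}\inf_{F\in\calR_m}\|f-F\|_\infty .
\]

\section{$L^\infty$ approximation on a convex body}\label{sec:body}

\subsection{Positive results}

For $s\in\{2,3\}$, let $\calF^s$ be the class of mixtures $f(x)=\E[\eta\,(a\cdot x-t)_+^{s-1}]$, where $(\eta,a,t)$ is random with $\eta=\pm1$, $\|a\|_*=1$ and $|t|\le1$. Negative thresholds are allowed so that no separate linear or quadratic term is needed.

\begin{theorem}\label{thm:upper}
For $s\ge1$ and all $D$ and $m$,
\begin{equation}\label{eq:upper}
E_m(\Gamma_s)\le C\log(2d)\,\frac{\kappa_m(D)}{\sqrt m}.
\end{equation}
If $s\in\{2,3\}$, then $\Gamma_s\subset C\calF^s$, and every $f\in\calF^s$ is approximated with the error in \eqref{eq:upper} by a function
\begin{equation}\label{eq:equal}
\frac1m\sum_{k=1}^m b_k(a_k\cdot x-t_k)_+^{s-1},\qquad b_k=\pm1,\quad\|a_k\|_*=1,\quad|t_k|\le1 .
\end{equation}
On the cube, both error bounds can be replaced by $C\sqrt{d/m}$.
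\end{theorem}

\begin{proof}
Suppose $f(x)=\E\phi(a\cdot x)$ for a random pair $(\phi,a)$, where $\|a\|_*=1$, $|\phi(0)|\le1$, and $\phi$ is $4$-Lipschitz on $[-1,1]$. Let $f_m$ be the average of $m$ independent copies. Symmetrization, contraction and comparison of signs with normal variables \cite[Chapters 4 and 6]{LT} give
\[
\E\|f-f_m\|_\infty\le\frac C{\sqrt m}+\frac Cm\,\E\Big\|\sum_{k=1}^m\gamma_ka_k\Big\|_* .
\]
Condition on the $a_k$. On the cube, the last expectation is at most $\sum_i(\sum_ka_k(i)^2)^{1/2}\le\sqrt{dm}$.

In general we use Pisier's $K$-convexity estimate \cite[Theorem 2.5]{Pisier}: if $h:\R^m\to D$ is measurable and $x_k=\E\gamma_kh(\gamma)$, then $(\E\|\sum_k\gamma_kx_k\|^2)^{1/2}\le C\log(2d)$. Take for $h(\gamma)$ a point of $D$ at which $\sum_k\gamma_ka_k$ attains its norm. Then
\[
\E\Big\|\sum_k\gamma_ka_k\Big\|_*=\sum_ka_k\cdot x_k\le\sum_k\|x_k\|\le C\log(2d)\sqrt m\,\kappa_m(D).
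\]

This applies directly to $\calF^s$. A member of $\Gamma_s$ equals $\int\cos(\omega\cdot x+b(\omega))\,d|\mu|$ for some phase $b$. It takes the required form when $\omega$ is drawn proportionally to $(1+\|\omega\|_*)\,d|\mu|$.

The inclusion is essentially the integral representation of \cite{KB}. Write $\omega=\lambda a$ with $\lambda\ge0$ and $\|a\|_*=1$, and let $g(u)=\cos(\lambda u+b)$. For $|u|\le1$,
\[
g(u)=\sum_{i<s}g^{(i)}(-1)\frac{(u+1)^i}{i!}+\int_{-1}^1g^{(s)}(t)\frac{(u-t)_+^{s-1}}{(s-1)!}\,dt .
\]
The polynomials of degree below $s$ are spanned by $(u-t)_+^{s-1}+(-1)^{s-1}(t-u)_+^{s-1}$ for $t\in\{-1,0,1\}$. So $g(a\cdot x)$ is a signed mixture of units with directions $\pm a$ and total mass at most $C(1+\lambda)^s$. Integrate against $|\mu|$, and assign any unused mass to a cancelling pair of units.
\end{proof}

\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
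Let $s\ge0$ and $d\ge C\log^2(2m)$. For every symmetric convex body $D\subset\R^d$,
\[
E_m(\Gamma_s)\ge\frac{c_s}{\log^{8s+6}(2m)}\,\frac{\kappa_m(D)}{\sqrt m},
\]
where $c_s>0$ depends only on $s$. The same holds for $E_m(\calF^s)$ when $s\in\{2,3\}$.
\end{theorem}

For $m\ge d$, the constant $\kappa_m(D)$ is within a universal factor of the full cotype 2 constant $\kappa(D)=\sup_m\kappa_m(D)$ \cite{TJ}. In this range, accuracy $\epsilon$ therefore requires about $\kappa(D)^2/\epsilon^2$ units. Standard values of the cotype constants give the following rates, up to logarithmic factors.
\begin{center}
\begin{tabular}{ll}
Domain & Optimal uniform error\\\hline
$\ell^p$ ball, $1\le p\le2$ & $m^{-1/2}$\\
$\ell^p$ ball, $2\le p<\infty$ & $\min(m,d)^{1/2-1/p}\,m^{-1/2}$\\
cube & $\min(1,\sqrt{d/m})$\\
operator norm ball of $k\times k$ matrices & $\min(1,\sqrt{k/m})$
\end{tabular}
\end{center}

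\begin{remark}
Some upper limit on $m$ is necessary, since the gain $m^{-1/d}$ in \cite{KB} eventually beats every power of $\log m$. A quadratic polynomial lies in $\calR_{d+1}$, so for $m\ge d$ the free linear and quadratic terms of \cite{KB} do not affect the conclusion. We have not optimized the exponent $8s+6$.
\end{remark}

We prepare the proof with four lemmas. The first says that bounded ridge sums in $m$ given directions have negligible correlation with all but about $m$ frequencies.

\begin{lemma}\label{lmm:freq}
Let $n,Q\ge1$ be integers, and let $B\subset\R^n$ be the centered Euclidean ball of radius $2\pi n^{3/2}$. Let $\Theta=\Theta_0+\dots+\Theta_n$ have independent summands, with $\Theta_0$ uniform on $[-\pi,\pi]^n$ and the others uniform on $B$. Fix $v_1,\dots,v_m\in\R^n$, and let $\calS$ be the space of complex valued ridge sums $\sum_k\phi_k(v_k\cdot\theta)$. Then, with at most $1120\,mQn^2$ exceptions, every $\xi\in\{-Q,\dots,Q\}^n$ satisfies
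\begin{equation}\label{eq:good}
|\E g(\Theta)e^{-i\xi\cdot\Theta}|\le2^{-n}\sup_{(n+1)B}|g|\qquad\text{for all }g\in\calS .
\end{equation}
\end{lemma}

\begin{proof}
Work in $L^2$ of the uniform distribution on $B$, and put $e_\xi(\theta)=e^{i\xi\cdot\theta}$. The cubes of side $2\pi$ centered at the points of $(\theta+2\pi\mathbb Z^n)\cap B$ have disjoint interiors and lie in $(1+\frac1{2n})B$. So the density of $\Theta_1$ modulo $2\pi$ is at most twice the uniform density. Hence $\|\sum c_\xi e_\xi\|_2^2\le2\sum|c_\xi|^2$, and by duality
\begin{equation}\label{eq:bessel}
\sum_{\xi\in\mathbb Z^n}|\langle h,e_\xi\rangle|^2\le2\|h\|_2^2 .
\end{equation}

Let $\Pi$ be the orthogonal projection onto polynomials of degree below $L=35Qn^2$. The conditional expectation of such a polynomial given $v\cdot\theta$ is a polynomial in $v\cdot\theta$ of degree below $L$. Indeed, the slices of $B$ are balls whose squared radius is quadratic in $v\cdot\theta$, and their odd centered moments vanish. It follows that $\Pi$ sends $\phi(v\cdot\theta)$ to its projection onto the polynomials in $v\cdot\theta$ of degree below $L$. Thus $\dim\Pi\calS\le mL$. Also $|\xi\cdot\theta|\le2\pi Qn^2$ on $B$ for the frequencies in question, so Taylor's formula gives
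\[
\|e_\xi-\Pi e_\xi\|_2\le(2\pi e/35)^L\le1/4 .
\]

Call $\xi$ exceptional if some $g\in\calS$ with $|g|\le1$ on $B$ has $|\langle g,e_\xi\rangle|>1/2$. Then $|\langle\Pi g,e_\xi\rangle|>1/4$, so the projection of $e_\xi$ onto $\Pi\calS$ has norm above $1/4$. Summing \eqref{eq:bessel} over an orthonormal basis of $\Pi\calS$ shows that there are at most $32mL$ exceptional frequencies.

For any other $\xi$, put $Mg(\theta)=\E g(\theta+\Theta_1)e^{-i\xi\cdot\Theta_1}$. The space $\calS$ is invariant under translations and under $M$. Therefore $\sup_{jB}|Mg|\le\frac12\sup_{(j+1)B}|g|$ for $g\in\calS$ and $j\ge1$. The left side of \eqref{eq:good} equals $|\E(M^ng)(\Theta_0)e^{-i\xi\cdot\Theta_0}|$, and $\Theta_0\in B$. Iterating $n$ times finishes the proof.
\end{proof}

The next two lemmas control Taylor remainders without any bound on the individual terms of \eqref{eq:ridge}.

\begin{lemma}\label{lmm:moment}
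Let $v_1,\dots,v_m\in\R^N$, and let $P_q$ be the orthogonal projection onto the span of the tensors $v_k^{\otimes q}$. Let $\tau\in[-1,1]^N$ be a random vector with mean zero, any $2q$ of whose coordinates are independent. Then
\[
\big(\E|P_q\tau^{\otimes q}|^2\big)^{1/2}\le2m(4e)^q\,q! .
\]
\end{lemma}

\begin{proof}
Regard $P_q$ as a tensor of order $2q$, so that the expectation is $\langle P_q,\E\tau^{\otimes2q}\rangle$. The moment--cumulant formula gives $\E\tau^{\otimes2q}=\sum_\pi D_\pi$, summed over the partitions $\pi$ of $\{1,\dots,2q\}$ without singletons. An entry of $D_\pi$ vanishes unless its indices are constant on each block. In that case it is the product of the corresponding cumulants. A cumulant of order $r$ of a variable bounded by one is at most the number of ordered partitions of $r$ points in absolute value, hence at most $r^r$.

Fix $\pi$. Arrange tensors as matrices, using one position from each block for the row index and the remaining positions for the column index. Then $D_\pi$ has at most one nonzero entry in each row and column. Its operator norm is therefore at most $\prod_{b\in\pi}|b|^{|b|}$. The tensor $P_q$ is a linear combination of the $v_k^{\otimes q}\otimes v_l^{\otimes q}$, so its rank in this arrangement is at most $m^2$. Since $|P_q|\le\sqrt m$, its nuclear norm is at most $m^{3/2}$. Finally, by the exponential formula, with $u=1/(2e)$,
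\[
\sum_\pi\prod_{b\in\pi}|b|^{|b|}\le\frac{(2q)!}{u^{2q}}\exp\Big(\sum_{r\ge2}\frac{r^ru^r}{r!}\Big)\le e^{1/2}(2e)^{2q}(2q)! .
\]
Multiply by $m^{3/2}$ and use $(2q)!\le4^q(q!)^2$.
\end{proof}

\begin{lemma}\label{lmm:smooth}
Let $X:\R^N\to\R^d$ be linear with $\E\|X\gamma\|^2\le1$, and let $Q\ge1$. There is a random vector $W$ in the range of $X$, with $\|W\|\le1/3$, that has the following property. For every locally bounded Borel $F$, the function $G(t,z)=\E F(z+Xt+W)$ is $C^Q$ in $t$, and
\[
|\nabla_t^qG(t,z)|\le(24Q)^q\|F\|_\infty\qquad\text{if }q\le Q\text{ and }\|z+Xt\|\le2/3 .
\]
\end{lemma}

\begin{proof}
If $\|u\|_*=1$, then $|X^Tu|^2=\E(u\cdot X\gamma)^2\le1$. Thus $\|Xv\|\le|v|$, and $\psi(v)=(1-\|Xv\|/2)_+$ is $\frac12$-Lipschitz. Also $\E\psi(\gamma)^2\ge(\E\psi(\gamma))^2\ge1/4$. Let $V$ have density $p$ proportional to $\psi(v)^2e^{-|v|^2/2}$, and let $S=-\nabla p/p$ be its score. For a Euclidean unit vector $h$,
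\[
\E(h\cdot S(V))^2\le4\,\E\big(\psi(\gamma)\,h\cdot\gamma-2h\cdot\nabla\psi(\gamma)\big)^2\le16 .
\]
Take independent copies $V_1,\dots,V_Q$, and put $W=X(V_1+\dots+V_Q)/(6Q)$. Since $\|XV_l\|\le2$, we have $\|W\|\le1/3$. The gradient of $p$ is integrable, so one derivative can be placed on each convolution factor. This shows that $G$ is $C^Q$ and that
\[
\nabla_t^qG=(6Q)^q\,\E\big[F(z+Xt+W)\,S(V_1)\otimes\dots\otimes S(V_q)\big].
\]
By independence, the inner product of the random tensor with any unit tensor has second moment at most $16^q$. The Cauchy--Schwarz inequality gives the bound.
\end{proof}

The cotype enters through the last lemma.

\begin{lemma}\label{lmm:vectors}
Suppose $\max_i|x(i)|\le\|x\|\le\|x\|_1$ for all $x$. Let $1\le n<d$ and $N\ge m$. There are $x_1,\dots,x_N\in\R^d$, with last $n$ coordinates zero, such that
\[
\E\Big\|\sum_j\gamma_jx_j\Big\|^2\le1,\qquad\|x_j\|=w:=\frac{\kappa_m(D)}{5n\sqrt N}\quad\text{for all }j.
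\]
\end{lemma}

\begin{proof}
Write $\kappa=\kappa_m(D)$. Choose $m$ vectors whose Gaussian sum has second moment one and whose squared norms add up to $\kappa^2$. Split them as $y_j+z_j$, where $z_j$ holds the last $n$ coordinates. The projection onto those coordinates has norm at most $n$, so $\E\|\sum\gamma_jy_j\|^2\le(n+1)^2$. Each coordinate of the Gaussian sum has variance at most one, so $\sum\|z_j\|^2\le n\sum|z_j|^2\le n^2$. Hence $(\sum\|y_j\|^2)^{1/2}\ge\kappa-n$.

Either divide the $y_j$ by $n+1$ or replace them by a single unit vector. This yields at most $m$ nonzero vectors $y_j$, with last $n$ coordinates zero, such that $\E\|\sum\gamma_jy_j\|^2\le1$ and
\[
\Big(\sum\|y_j\|^2\Big)^{1/2}\ge\max\Big(1,\frac{\kappa-n}{n+1}\Big)\ge\frac\kappa{3n}.
\]
Replace $y_j$ by $\lfloor\|y_j\|^2/w^2\rfloor$ copies of $wy_j/\|y_j\|$. This gives at least $25N/9-m\ge N$ vectors, and we keep $N$ of them. Their Gaussian sum has the law of $\sum\gamma_j\alpha_jy_j$ with $0\le\alpha_j\le1$. By the contraction principle, its second moment is at most one.
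\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Theorem~\ref{thm:upper}, it suffices to treat $\Gamma_s$. The statement is invariant under linear changes of variables. Using an Auerbach basis, we may assume $\max_i|x(i)|\le\|x\|\le\|x\|_1$.

\medskip\noindent\textbf{Step 1: Frequencies.} For a large universal constant $C_1$, set
\[
Q=\lceil C_1\log(2m)\rceil,\quad n=2Q^2,\quad N=300\cdot1120\,mQn^2,\quad\delta=\frac1{6\pi(n+1)n^2}.
\]
Then $N\le2^Q$, and the hypothesis on $d$ gives $n<d$. Take $x_j$ and $w$ from Lemma~\ref{lmm:vectors}, and put $Xt=\sum_jt(j)x_j$. Choose $u_j$ with $\|u_j\|_*=1$ and $u_j\cdot x_j=w$.

Since $N^{2Q-1}<2^n$, we can greedily choose $\beta_1,\dots,\beta_N\in\{0,1\}^n$ so that any $2Q$ of them are linearly independent modulo 2. Any $2Q$ of them are then also independent over the rationals. Put $\omega_j=(0,\beta_j/\delta)\in\R^d$. These vectors vanish on the range of $X$ and satisfy $\|\omega_j\|_*\le n/\delta\le CQ^8$.

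Take $\Theta$ from Lemma~\ref{lmm:freq}, and let $Z=(0,\delta\Theta)\in\R^d$. Our choice of $\delta$ ensures that $\|(0,\delta\theta)\|\le1/3$ for all $\theta\in(n+1)B$. Because of the summand $\Theta_0$, we have $\E e^{i\xi\cdot\Theta}=0$ for every nonzero $\xi\in\mathbb Z^n$. So any $2Q$ of the angles $\omega_j\cdot Z=\beta_j\cdot\Theta$ are independent and uniform modulo $2\pi$. For $\alpha\in[-1,1]^N$, define the random vector $\tau_\alpha$ by
\[
\tau_\alpha(j)=\alpha(j)\cos(\omega_j\cdot Z).
\]

\medskip\noindent\textbf{Step 2: The target.} Let $\sigma\in\{-1,1\}^N$ be uniform, and let $\sigma_J$ be $\sigma$ with the coordinates outside $J$ set to zero. Condition on $Z$, and use contraction and the equivalence of Gaussian moments. This gives a universal $C_0$ with
\[
\E_\sigma\E_Z\|X\tau_{\sigma_J}\|^{2Q}\le(C_0\sqrt Q)^{2Q}\qquad\text{for every }J.
\]
Let $K$ be the set of $\alpha\in[-1,1]^N$ with $\E\|X\tau_\alpha\|^{2Q}\le(2C_0\sqrt Q)^{2Q}$, and put
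\[
H_J(\sigma)=\max\{\sigma\cdot\alpha:\ \alpha\in K,\ \operatorname{supp}\alpha\subset J\}\ge0 .
\]
By Markov's inequality, $\sigma_J\in K$ with probability at least $3/4$. If $|J^c|\le N/300$, it follows that $\E H_J\ge N/2$. Changing one sign changes $H_J$ by at most 2, so the bounded differences inequality gives $\mathbb P(H_J<N/4)\le e^{-N/32}$. There are at most $(300e)^{N/300}<e^{N/32}$ such sets $J$. We may therefore fix $\sigma$ so that
\begin{equation}\label{eq:robust}
H_J(\sigma)\ge N/4\qquad\text{whenever }|J^c|\le N/300 .
\end{equation}
Define
\[
f_0(x)=\frac1N\sum_{j=1}^N\sigma(j)\,(u_j\cdot x)\cos(\omega_j\cdot x).
\]
Then $\|f_0\|_\infty\le1$. On $[-1,1]$ the identity function agrees with a fixed Schwartz function. Applying its Fourier representation to each $u_j\cdot x$ shows that
\begin{equation}\label{eq:norm}
f_0\in C_sQ^{8s}\,\Gamma_s .
\end{equation}

\medskip\noindent\textbf{Step 3: The test.} Now let $F\in\calR_m$ be arbitrary, with directions $a_k$. Apply Lemma~\ref{lmm:freq} to the vectors formed by the last $n$ coordinates of the $a_k$. Each exceptional $\xi$ has at most one representation $\sum_j\nu(j)\beta_j$ in which $\nu$ is a nonzero integer vector with at most $Q$ nonzero entries. When it has one, delete one index in the support of $\nu$. The set $J$ of remaining indices satisfies $|J^c|\le N/300$.

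Consider a sum $\pm\beta_{j_1}\pm\dots\pm\beta_{j_q}$ with $q\le Q$ odd and all indices in $J$, repetitions allowed. Its coefficient vector is supported in $J$, and is nonzero because its entries have an odd sum. Hence every such sum satisfies \eqref{eq:good}.

By \eqref{eq:robust}, there is an $\alpha\in K$ supported in $J$ with $\sigma\cdot\alpha\ge N/4$. Write $\tau=\tau_\alpha$, and let $\Omega$ be the event $\|X\tau\|\le4C_0\sqrt Q$. Then $\mathbb P(\Omega^c)\le4^{-Q}$. Put $\rho=1/(Q\max(192e,12C_0))$. Take $W$ from Lemma~\ref{lmm:smooth}, independent of $Z$, and define
\[
\Lambda g=\tfrac12\,\E\Big[\mathbf 1_\Omega\big(g(Z+\rho X\tau+W)-g(Z-\rho X\tau+W)\big)\Big].
\]
On $\Omega$, each of $Z$, $\rho X\tau$ and $W$ has norm at most $1/3$. Hence $|\Lambda g|\le\|g\|_\infty$. For the target,
\[
\Lambda f_0=\frac\rho N\sum_j\sigma(j)\,\E\big[\mathbf 1_\Omega\,(u_j\cdot X\tau)\cos(\omega_j\cdot Z)\big].
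\]
Without the indicator this equals $\rho w\,(\sigma\cdot\alpha)/(2N)$. The indicator changes it by at most $\rho\,\E[\mathbf 1_{\Omega^c}\|X\tau\|]\le2^{-Q}$. Thus
\begin{equation}\label{eq:signal}
\Lambda f_0\ge\rho w/8-2^{-Q}.
\end{equation}

\medskip\noindent\textbf{Step 4: The test nearly annihilates $F$.} Let $G$ be as in Lemma~\ref{lmm:smooth}. Put $v_k=X^Ta_k$ and $\bar\phi_k(r)=\E\phi_k(r+a_k\cdot W)$. If $v_k\ne0$, the same lemma applied to the $k$-th term shows that $\bar\phi_k$ is $C^Q$. For $1\le q\le Q$,
\begin{equation}\label{eq:tensor}
\nabla_t^qG(t,z)=\sum_{k:\,v_k\ne0}\bar\phi_k^{(q)}(a_k\cdot z+v_k\cdot t)\,v_k^{\otimes q}.
\end{equation}
This tensor lies in the range of $P_q$. Therefore, whenever $\|Xt\|\le1/3$,
\begin{equation}\label{eq:term}
\frac{\rho^q}{q!}\big|\langle\nabla_t^qG(t,Z),\tau^{\otimes q}\rangle\big|\le\frac{(24Q\rho)^q}{q!}\,|P_q\tau^{\otimes q}|\,\|F\|_\infty .
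\end{equation}
By Lemma~\ref{lmm:moment}, the right side has $L^2$ norm at most $2m2^{-q}\|F\|_\infty$.

Let $T_q=\rho^q\langle\nabla_t^qG(0,Z),\tau^{\otimes q}\rangle/q!$. On $\Omega$, expand $G(\pm\rho\tau,Z)$ about $t=0$. The even terms cancel in $\Lambda F$, and \eqref{eq:term} with $q=Q$ bounds the remainder. By the Cauchy--Schwarz inequality, removing $\mathbf 1_\Omega$ from the odd terms costs at most $2^{-Q}\sum_q(\E T_q^2)^{1/2}$. Consequently
\[
|\Lambda F|\le\sum_{q<Q,\ q\text{ odd}}|\E T_q|+4m2^{-Q}\|F\|_\infty .
\]

By \eqref{eq:tensor}, each entry of $\theta\mapsto\nabla_t^qG(0,(0,\delta\theta))$ belongs to $\calS$. It is bounded on $(n+1)B$ by $(24Q)^q\|F\|_\infty$. Each nonzero entry of $\tau^{\otimes q}$ is a constant in $[-1,1]$ times an average of exponentials $e^{-i\xi\cdot\Theta}$, where $\xi=\pm\beta_{j_1}\pm\dots\pm\beta_{j_q}$ with indices in $J$. For odd $q$, Step 3 and \eqref{eq:good} now give
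\[
|\E T_q|\le N^q2^{-n}\|F\|_\infty/q!\le2^{-Q^2}\|F\|_\infty/q! .
\]
Altogether,
\begin{equation}\label{eq:noise}
|\Lambda F|\le6m2^{-Q}\|F\|_\infty .
\end{equation}

\medskip\noindent\textbf{Step 5: Conclusion.} We have $\rho w\ge c\,\kappa_m(D)m^{-1/2}Q^{-11/2}$ and $\kappa_m(D)\ge1$. So a sufficiently large $C_1$ ensures $13m2^{-Q}\le\rho w/16$. If $\|F\|_\infty\le2$, then \eqref{eq:signal} and \eqref{eq:noise} give
\[
\|f_0-F\|_\infty\ge\Lambda(f_0-F)\ge\rho w/16 .
\]
If $\|F\|_\infty>2$, the error exceeds $1\ge\rho w/16$. The function $f_0$ was fixed before $F$, so rescaling by \eqref{eq:norm} proves the theorem.
\end{proof}

\section{$L^\infty$ approximation on the cube with bounded $\ell^1$ norm}\label{sec:l1}

From now on $D=[-1,1]^d$, so that $\|\cdot\|_*=\|\cdot\|_1$. The approximants in \cite{Barron1992,KB} have bounded outer $\ell^1$ norm. Under this restriction alone, the logarithms in Theorem~\ref{thm:lower} can be removed for all polynomial widths.

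\begin{theorem}\label{thm:cube}
Fix $s\ge0$, $V\ge1$ and an integer $K\ge1$. There are $c,d_0>0$, depending only on $s,V,K$, with the following property. If $d\ge d_0$ and $d\le m\le d^K$, then some $f\in\Gamma_s$ satisfies
\[
\sup_{x\in D}\Big|f(x)-P(x)-\sum_{k=1}^m\phi_k(a_k\cdot x)\Big|\ge c\sqrt{d/m}
\]
for every polynomial $P$ of degree at most three and all ridge functions with $\sum_k\sup_{x\in D}|\phi_k(a_k\cdot x)|\le V$.
\end{theorem}

Thus the uniform bounds of \cite{Barron1992} and \cite[Theorems 1--3]{KB} have the exact order for their approximants in this range. This includes the case where the accuracy is a small constant and $d\to\infty$.

The proof passes to the discrete cube. Let $p$ and $q$ be the fourth convolution powers of $\frac12(\delta_{1/8}+\delta_{-1/8})$ and $\frac12(\delta_{1/8}-\delta_{-1/8})$. Then $|q|=p$, and $q$ annihilates cubic polynomials. Put $\lambda=1/100$. For $\zeta\in\{-1,1\}^d$, define
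\[
\widetilde g(\zeta)=\E g(U+W),
\]
where $U(i)$ has law $p+\lambda\zeta(i)q$, $W(i)$ has density $2\cos^2(\pi u)$ on $[-\frac12,\frac12]$, and all these variables are independent. Clearly $|\widetilde g|\le\|g\|_\infty$, and $\widetilde P$ is constant if $P$ has degree at most three. Write $\widetilde g(\zeta)=\sum_S\widehat g(S)\zeta^S$, where $\zeta^S=\prod_{i\in S}\zeta(i)$.

\begin{lemma}\label{lmm:junta}
Let $g(x)=\phi(a\cdot x)$, and let $H$ index the $L\ge0$ largest coordinates of $a$ in absolute value. Then
\[
\sum_{S\not\subset H}|\widehat g(S)|\le\frac{48\,\|g\|_\infty}{L+1}.
\]
\end{lemma}

\begin{proof}
Assume $\|g\|_\infty=1$ and $|a(1)|\ge|a(2)|\ge\cdots$. Each $W(i)$ has Fisher information $4\pi^2$. By integration by parts, the density of $\sum_{i\in I}a(i)W(i)$ has a derivative of total variation at most $2\pi(\sum_{i\in I}a(i)^2)^{-1/2}$.

Let $|S|=j\ge1$. We may assume $a(i)\ne0$ on $S$, since otherwise $\widehat g(S)=0$. The coefficient $\widehat g(S)$ is the integral of $\phi$ against a convolution on the line. Its factors are $\lambda q$ for $i\in S$, $p$ for $i\notin S$, and the laws of all the $W(i)$, each dilated by $a(i)$.

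Group the $W(i)$ by the residue of $i$ modulo $4j$, and assign four groups to each element of $S$. If $i\in S$ and $i\ge8j$, every group contains at least $i/(8j)$ indices not exceeding $i$. Convolving the density of such a group with $\frac12(\delta_{a(i)/8}-\delta_{-a(i)/8})$ therefore gives total variation at most $\frac\pi4\sqrt{8j/i}$. The dilate of $q$ consists of four such factors. Hence
\[
|\widehat g(S)|\le\lambda^j\prod_{i\in S}\min\{1,(8j/i)^2\}.
\]
The minima add up to at most $16j$ over all $i$, and to at most $128j^2/(L+1)$ over $i>L$. The sum in the lemma is thus at most
\[
\sum_{j\ge1}\lambda^j\,\frac{128j^2}{L+1}\,\frac{(16j)^{j-1}}{(j-1)!}\le\frac8{L+1}\sum_{j\ge1}j^2(16e\lambda)^j\le\frac{48}{L+1}.\qedhere
\]
\end{proof}

The test functional will be a difference of two Riesz products. Put $d'=\lfloor d/2\rfloor$.

\begin{lemma}\label{lmm:riesz}
Let $n\ge100$ and $T=\lceil120\log_2n\rceil$. For $i\le d'$ and $j\le n$, let $S_{ij}\subset\{d'+1,\dots,d\}$. Suppose that, for uniform $\zeta$, any $2T$ of the variables $\varepsilon_{ij}=\zeta^{S_{ij}}$ are independent uniform signs. For every set $J$ of pairs $(i,j)$, there is a linear functional $\Lambda$ with $|\Lambda h|\le\max_\zeta|h(\zeta)|$ and $\Lambda1=0$ such that
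\[
\tfrac15n^{-1/2}\le\Lambda\zeta^S\le n^{-1/2}\qquad\text{if }S=\{i\}\cup S_{ij}\text{ with }(i,j)\in J,
\]
and $|\Lambda\zeta^S|\le3n^{-3/2}$ for all other $S$.
\end{lemma}

\begin{proof}
Draw the last $d-d'$ coordinates of $\zeta$ uniformly, and put
\[
\tau_i=\tfrac12\sin\Big(n^{-1/2}\sum_{j:\,(i,j)\in J}\varepsilon_{ij}\Big).
\]
Then draw the first $d'$ coordinates independently, either with means $\tau_i$ or with means $-\tau_i$. Let $\Lambda$ be half the difference of the two expectations. Write $S=I\cup S'$, where $I=S\cap\{1,\dots,d'\}$ and $S'=S\setminus I$. If $|I|$ is even, then $\Lambda\zeta^S=0$. If $|I|$ is odd, then $\Lambda\zeta^S=\E[\Psi(\varepsilon)\zeta^{S'}]$ with $\Psi=\prod_{i\in I}\tau_i$. Since $|\Psi|\le2^{-|I|}$, we may assume $|I|\le2\log_2n$.

Consider first $\Psi$ as a function of fully independent signs. Its Walsh expansion contains only monomials with an odd number of variables from each row $i\in I$. A monomial of degree $r$ has coefficient at most $n^{-r/2}$ in absolute value. All the monomials have degree at least three, except for the linear ones when $I=\{i\}$. These have coefficient $\frac12\sin(n^{-1/2})\cos^l(n^{-1/2})$ for some $l<n$, which lies in $[0.24\,n^{-1/2},\,0.5\,n^{-1/2}]$.

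Next, $\Psi$ is a combination, with total weight at most one, of exponentials $e^{\sqrt{-1}\,Y}$. Each $Y$ is $n^{-1/2}$ times a signed sum of at most $n|I|$ signs. Replace each exponential by its Taylor polynomial of degree below $T$, and call the result $\Psi_0$. Under any $2T$-wise independent law of the signs,
\[
\|\Psi-\Psi_0\|_2\le\frac{(2T|I|)^{T/2}}{T!}\le\Big(\frac{2e^2|I|}T\Big)^{T/2}\le2^{-T}\le n^{-2}.
\]
In particular, each Walsh coefficient of $\Psi_0$ is within $n^{-2}$ of that of $\Psi$. Distinct multilinear monomials of degree below $T$ in the $\varepsilon_{ij}$ are distinct characters of $\zeta$. So at most one of them equals $\zeta^{S'}$. Then $\Lambda\zeta^S$ is within $2n^{-2}$ of the coefficient of that monomial in $\Psi$, or of zero if there is none. Both assertions follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
The map $g\mapsto\widetilde g$ sends $\cos x(i)$ to $\alpha_0+\alpha_1\zeta(i)$, where $|\alpha_0|\le1$ and $\alpha_1=\lambda\sin^4(1/8)\,\E\cos W(1)>0$. With $\chi(u)=(\cos u-\alpha_0)/\alpha_1$, it sends $\prod_{i\in S}\chi(x(i))$ to $\zeta^S$. Set
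\begin{gather*}
R=4(K+2),\qquad M=(2/\alpha_1)^{R+1}(R+2)^s,\qquad L=\lceil2000MV\rceil,\\
n=3L\lceil m/d'\rceil,\qquad N=nd'.
\end{gather*}
For large $d$ we have $N\le d^{K+1}$ and $\max(2T,L+1)\le d^{1/3}$.

For each pair $(i,j)$, make $R$ independent uniform draws from $\{d'+1,\dots,d\}$. Let $S_{ij}$ consist of the elements drawn an odd number of times. The symmetric difference of $r$ given sets is empty only if their $rR$ draws can be matched in equal pairs. This has probability at most $(2rR/d)^{rR/2}$, which is at most $d^{-rR/4}$ for $r\le d^{1/3}$ and large $d$. Since $\sum_{r\ge1}N^rd^{-rR/4}<1$, we can fix the sets so that any $\lfloor d^{1/3}\rfloor$ of the $\varepsilon_{ij}$ are independent uniform signs. Define
\[
f_0(x)=\frac1N\sum_{i\le d'}\sum_{j\le n}\chi(x(i))\prod_{l\in S_{ij}}\chi(x(l)).
\]
Then $f=f_0/M\in\Gamma_s$.

Let $F$ be a cubic polynomial plus $m$ ridge functions whose supremum norms add up to at most $MV$. Let $H_k$ index the $L$ largest coordinates of $a_k$. By independence, each $H_k$ contains at most $L$ of the sets $S_{ij}$. So the set $J$ of pairs for which $S_{ij}$ lies in no $H_k$ has size at least $N-mL\ge N/2$. For this $J$, Lemma~\ref{lmm:riesz} gives
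\[
\Lambda\widetilde{f_0}\ge\tfrac1{10}n^{-1/2}-3n^{-3/2}.
\]
Apply Lemma~\ref{lmm:junta} with our $L$ to the sets $\{i\}\cup S_{ij}$ with $(i,j)\in J$, and with $L=0$ to all other nonempty sets. This gives
\[
|\Lambda\widetilde F|\le MV\Big(\frac{48}{L+1}\,n^{-1/2}+144\,n^{-3/2}\Big).
\]
Since $n\ge6000MV$, we conclude that $\|f_0-F\|_\infty\ge n^{-1/2}/20$. Divide by $M$ and use $n\le18Lm/d$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:lower} shows that dropping the bound $V$ can gain at most a power of $\log m$. We do not know whether it gains more than a constant.
\end{remark}

\section{$L^\infty$ approximation on the cube with bounded $\ell^0$ and $\ell^1$ norm}\label{sec:l0}

When each unit may read only $m_0$ coordinates, \cite[Theorem 5]{KB} gives an $L^2$ error of order $m^{-1/2}+m_0^{-(s-1)/2}$. On the spectral classes it is better to apply their inner sampling to the frequencies, before passing to ReLU units. This improves the exponent of $m_0$ to the optimal one.

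\begin{theorem}\label{thm:sparse}
Let $s\in\{2,3\}$ and $m_0\ge2$. Every $f\in\Gamma_s$ is within uniform distance
\[
C\big(\sqrt{d/m}+m_0^{-s/2}\big)
\]
of a universal multiple of a function \eqref{eq:equal} with $\|a_k\|_0\le m_0$. Conversely, let $m_0\le d/2$ and $C\log^2(2m)\le d\le m$. Then some $f\in\Gamma_s$ has uniform distance at least
\[
c\left(\frac{\sqrt{d/m}}{\log^{8s+7}(2m)}+\big(m_0\log(2m)\big)^{-s/2}\right)
\]
from every sum \eqref{eq:ridge} with $\|a_k\|_0\le m_0$.
\end{theorem}

\begin{remark}
In this range, and up to logarithms, uniform accuracy $\epsilon$ requires $d/\epsilon^2$ units and inner sparsity $\epsilon^{-2/s}$, and the two requirements can be met together. Once $m_0\ge(m/d)^{1/s}$, sparse and equally weighted units do as well in the worst case as arbitrary ridge functions.
\end{remark}

\begin{proof}
Write a term of the Fourier representation as $g(a\cdot x)$, where $\|a\|_1=1$ and $g(u)=\cos(\|\omega\|_1u+b)$. As in \cite{KB}, let $a^{(r)}$ be the average of $r$ independent vectors, each equal to $\operatorname{sgn}(a(i))e_i$ with probability $|a(i)|$. Then $\|a^{(r)}\|_1=1$ and $\|a^{(r)}\|_0\le r$. For $x\in D$, the variable $(a^{(r)}-a)\cdot x$ has mean zero and third absolute moment at most $Cr^{-3/2}$. Its variance is $v(x)/r$, where $v(x)\le1$ does not depend on $r$. Taylor's formula gives
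\begin{align*}
|\E g(a^{(r)}\cdot x)-g(a\cdot x)|&\le\|\omega\|_1^2/(2r),\\
|2\E g(a^{(2r)}\cdot x)-\E g(a^{(r)}\cdot x)-g(a\cdot x)|&\le C\|\omega\|_1^3\,r^{-3/2},
\end{align*}
because the quadratic terms cancel in the second line. Take $r=\lfloor m_0/2\rfloor$ and integrate against $|\mu|$. This places $f$ within $Cm_0^{-s/2}$ of a member of $3\Gamma_s$ whose frequencies are $m_0$-sparse. The construction in Theorem~\ref{thm:upper} uses only the directions of these frequencies, with $e_1$ serving for constants and cancelling pairs. This proves the upper bound.

For the converse, it suffices to obtain each of the two terms separately. The coordinate vectors show that $\kappa_m(D)\ge c\sqrt{d/\log(2d)}$, so Theorem~\ref{thm:lower} gives the first.

For the second, choose $\theta\in(0,\pi/2]$ with $\sin^2\theta=\min\{1,\log(4m)/m_0\}$, and let
\[
h(x)=\exp\Big(i\theta\sum_{l\le2m_0}x(l)\Big).
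\]
On $\{-1,1\}^d$, the squared moduli of the Walsh coefficients of $h$ form the law of a random subset of $\{1,\dots,2m_0\}$. It includes each index independently with probability $\sin^2\theta$. A given set of $m_0$ coordinates contains it with probability at most $(1-\sin^2\theta)^{m_0}\le1/(4m)$. So every sum of $2m$ functions of $m_0$ coordinates each has squared $L^2$ distance at least $1/2$ from $h$. Hence the real or the imaginary part of $h$ has uniform distance at least $1/2$ from all the $m$-term sums in question. Its frequency has $\ell^1$ norm $2m_0\theta\le\pi\sqrt{m_0\log(4m)}$. Rescaling it into $\Gamma_s$ completes the proof.
\end{proof}

\end{document}
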